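# The Leading-Order Value of Gradients in High-Dimensional Bayesian Optimization over Arbitrary Bounded Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients are expected to help Bayesian optimization most when the dimension $d$ is large. We determine how much they help, to leading order as $d\to\infty$. The prior has a squared exponential or entire dot-product kernel, and the feasible set is any compact set of radius $O(1)$ lengthscales. We show that a bounded number of noisy gradient evaluations comes within $\varepsilon\sqrt d$ of the expected value of every adaptive policy that makes $o(d^2)$ linear measurements of the objective. More generally, $O(d^k/(r+1))$ noisy evaluations, each returning $r$ directional derivatives, match $o(d^{k+1})$ arbitrary linear measurements. The evaluations lie in or near the convex hull of the feasible set and the origin. For budgets between $d$ and $d^2$ scalars we identify the Bayes-optimal value with that of a simple game, and on a box with a one-dimensional control problem. On the hypercube this shows that the extended Parisi value of a mixed $p$-spin glass without external field is optimal among all algorithms making $o(d)$ gradient queries, with no stability or running-time assumption.

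## 1 Introduction

Bayesian optimization places a Gaussian process prior on an expensive objective and uses the posterior to decide where to evaluate it. Wu, Poloczek, Wilson and Frazier [21] extended this approach to noisy and incomplete derivative observations. Their motivation was a count: a gradient evaluation returns $d+1$ numbers instead of one, which should matter most in high dimension. They proved that derivatives increase the value of a single step, and proposed keeping one directional derivative per evaluation to reduce the cost of inference.

A one-step comparison does not say how many evaluations a gradient saves, what is lost by keeping one derivative, or what the best policy achieves. These questions call for upper bounds against all adaptive policies. Such a policy may choose each query by globally maximizing a multimodal acquisition function, so it need not be stable or local. The bounds should also hold on the feasible sets used in practice, which are boxes, constrained regions and discrete sets.

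In this paper we answer these questions as $d\to\infty$, for the squared exponential kernel and for entire dot-product kernels. The feasible set is arbitrary apart from having radius $O(1)$ lengthscales. The maximum of the objective is then at most of order $\sqrt d$, and our results are accurate to an arbitrarily small multiple of $\sqrt d$.

1. For every $k\ge1$, a bounded number of local Taylor models of degree $k$ matches every policy that makes $o(d^{k+1})$ linear measurements. These models can be learned from $O(d^k)$ noisy scalars.
2. At polynomial budgets, an evaluation with $r$ directional derivatives is therefore worth $r+1$ function values, up to a constant that depends on the accuracy.
3. Between $d$ and $d^2$ scalars, the Bayes-optimal value is that of a game with a *linear* objective, in which information is bought by shrinking the feasible set. On a box the game reduces to a scalar control problem. On the hypercube its value is the extended Parisi value.

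Section 2 describes related work. Section 3 gives the model and the general results, and Section 4 applies them to particular feasible sets. The proofs are in the supplementary material.

## 2 Related Work

Shekhar and Javidi [16] show that gradients improve cumulative regret, under regularity assumptions, when the budget grows in fixed dimension. K. Wu et al. [22] analyze local Bayesian optimization. Benning and Döring [2] describe the high-dimensional behavior of gradient span algorithms on isotropic random functions. Our scaling of the lengthscale is the one recommended by Hvarfner et al. [10], and our optimal policies resemble trust region methods [6]. Thresholds at $d^k$ samples are known for kernel regression with independent inputs [7]. Here the measurements are adaptive and arbitrary.

The closest results concern spin glasses. Subag [18], Montanari [13] and El Alaoui, Montanari and Sellke [5] optimize these objectives along paths with orthogonal increments, and we borrow this idea. On the hypercube, [5] attains the extended Parisi value when its variational problem has a minimizer. It also proves this value optimal within a class of message passing algorithms, through a control problem closely related to ours. Huang and Sellke [8] prove the same value optimal, for even models, among algorithms that are Lipschitz in the disorder. Their class contains standard gradient methods run for a bounded number of steps. It restricts stability whereas ours restricts information, and neither class contains the other.

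Related lower bounds for planted problems concern first-order methods with boundedly many steps [3] and adaptive queries to a spiked matrix or tensor [11, 17, 23].

Our proofs adapt several known devices: pinning [12, 15], one-bit sketches [14], Talagrand's coordinatewise Gaussian coupling [20], online allocation over the semidefinite cone [4], and Subag's uniform concentration [19, 9].

## 3 Optimal Policies with Derivatives

### 3.1 Prior and Observations

We maximize
$$f(x)=w(|x|^2)F(x),\qquad \operatorname{Cov}(F(x),F(x'))=\xi(\langle x,x'\rangle),$$
where $F$ is a centered Gaussian process on $\mathbb R^d$. The function $\xi(t)=\sum_{p\ge0}a_pt^p$ is entire with $a_p\ge0$, and $w$ is smooth and positive. Both are fixed as $d\to\infty$. We write $w_x=w(|x|^2)$.

The choice $\xi(t)=e^{\lambda t}$, $w(t)=e^{-\lambda t/2}$ gives the squared exponential kernel $e^{-\lambda|x-x'|^2/2}$. The choice $w=1$ gives a mixed $p$-spin glass.

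The feasible set $\mathbb A=\mathbb A_d$ is any nonempty compact subset of the unit ball, and $\mathbb K$ is the convex hull of $\mathbb A\cup\{0\}$. After rescaling, this includes $[-1,1]^d$ with lengthscale of order $\sqrt d$. It also includes separate lengthscales $\ell_i$ with $\sum_i\ell_i^{-2}=O(1)$.

An *evaluation* at $x\in\mathbb R^d$ returns $f(x)$ and its derivatives along $r$ orthonormal directions chosen by the policy. Each number carries independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ fixed. The integer $0\le r\le d$ may depend on $d$. A policy ends by recommending $X\in\mathbb A$. Let $V(N,r)$ be the supremum of $\mathbb Ef(X)$ over randomized adaptive policies with $N$ evaluations.

A *linear measurement* returns any chosen element of the closed linear span of the variables $f(x)$, without noise. Let $V^{\rm lin}(M)$ be the optimal value with $M$ adaptive linear measurements. Clearly $V(N,r)\le V^{\rm lin}(N(r+1))$.

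### 3.2 Taylor Methods and the Cap Game

A *Taylor method* of order $k$, with $L$ steps and tolerance $\delta\in(0,1]$, starts at $c_0=0$. At step $l=0,\dots,L-1$ it observes the exact degree-$k$ Taylor polynomial $p_l$ of $F$ at $c_l$. It then chooses $c_{l+1}$ within distance $\delta$ of $\mathbb K$ in the affine space
$$\mathbb B_l=c_l+\{c_0,\dots,c_l\}^\perp .$$
Its score is
$$w_{c_L}\,p_{L-1}(c_L)-\Lambda\sqrt d\,\operatorname{dist}(c_L,\mathbb A),$$
where the constant $\Lambda$, fixed in Section A, pays for rounding $c_L$ to $\mathbb A$. Let $\mathcal T_{k,L,\delta}$ be the optimal expected score.

The *cap game* has levels $q_l=l/L$. The player starts with $\mathbb A_0=\mathbb A$ and sees $g_0\sim\mathcal N(0,\xi'(0)I_d)$. In round $l=1,\dots,L$ the player either stops or names a unit vector $u_l$ such that
$$\mathbb A_l=\{x\in\mathbb A_{l-1}:\langle x,u_l\rangle\ge\sqrt{q_l}\}$$
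is nonempty. The player then sees an independent vector
$$g_l\sim\mathcal N\big(0,(\xi'(q_l)-\xi'(q_{l-1}))I_d\big).$$
After playing $j$ rounds and stopping, the player picks $X\in\mathbb A_j$ and receives $w_X\langle X,g_0+\dots+g_j\rangle$. Let $\mathcal C_L$ be the optimal expected payoff.

### 3.3 Theoretical Analysis

All results assume the model of Section 3.1 and hold for every sequence of feasible sets. We first show that noisy evaluations can implement Taylor methods.

**Proposition 1.** *For all $k,L\ge1$ and $\varepsilon>0$ there are $\delta,C>0$, independent of $\mathbb A$ and $r$, with the following property. For large $d$, some policy with at most $Cd^k/(r+1)$ evaluations in $L$ batches has*
$$\mathbb Ef(X)\ge\mathcal T_{k,L,\delta}-\varepsilon\sqrt d.$$
*Its evaluation points lie within $\varepsilon$ of $\mathbb K$. They can be taken in $\mathbb K$ if $k=1$ and $r\ge1$, or if $\sigma=0$ and $\mathbb K$ has nonempty interior.*

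Next we show that no policy does better. At first order the comparison passes through the cap game.

**Proposition 2.** *If $M=o(d^2)$, then $V^{\rm lin}(M)\le\mathcal C_L+(CL^{-1/2}+o(1))\sqrt d$, where $C$ depends only on $\xi$ and $w$.*

**Proposition 3.** *For all $L$ and $\delta$, $\mathcal C_L\le\mathcal T_{1,L+1,\delta}+o(\sqrt d)$.*

**Proposition 4.** *For $k\ge2$ and $\varepsilon>0$ there is $L=L(k,\varepsilon,\xi,w)$ such that, for all $\delta$ and all $M=o(d^{k+1})$, $V^{\rm lin}(M)\le\mathcal T_{k,L,\delta}+\varepsilon\sqrt d$ for large $d$.*

Chaining these inequalities gives the two main theorems.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. There are $L$ and $C$, depending only on $(k,\varepsilon,\xi,w,\sigma)$, such that the following holds for every $M=o(d^{k+1})$ and all large $d$. Some policy with at most $Cd^k/(r+1)$ evaluations, made in $L$ batches and located as in Proposition 1, has*
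$$\mathbb Ef(X)\ge V^{\rm lin}(M)-\varepsilon\sqrt d .$$

For $k=1$ and $r=d$, a bounded number of noisy gradients matches every policy that uses $o(d)$ exact gradients or $o(d^2)$ exact values. If $\mathbb A$ is convex and contains the origin, all of these gradients are evaluated at feasible points.

**Theorem 2.** *If $N(r+1)/d\to\infty$ and $N(r+1)=o(d^2)$, then for every $L$,*
$$\mathcal C_L-o(\sqrt d)\le V(N,r)\le\mathcal C_L+(CL^{-1/2}+o(1))\sqrt d .$$

Theorem 1 also fixes the rate of exchange between derivatives and function values.

**Corollary 1.**

*(a) For each $k\ge1$, all budgets with $d^k\ll N(r+1)\ll d^{k+1}$ have the same optimal value up to $o(\sqrt d)$, whatever $r$ and $\sigma$ are.*

*(b) If $M$ is bounded by a polynomial in $d$ and $N(r+1)/M\to\infty$, then $V(N,r)\ge V^{\rm lin}(M)-o(\sqrt d)$.*

*(c) $V(N,r)\le C\sqrt{N(r+1)}$.*

In particular, a policy that keeps one directional derivative per evaluation, chosen in advance as in [21, Algorithm 1], needs $\Omega(d)$ evaluations to reach any value of order $\sqrt d$.

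## 4 Examples

### 4.1 Boxes

Let $\Sigma\subset[-1,1]$ be nonempty and compact. A *control* consists of:

- a filtration $(\mathcal F_q)_{0\le q\le1}$;
- an adapted centered Gaussian process $G_q$ of variance $\xi'(q)$, whose increments after time $q$ are independent of $\mathcal F_q$;
- a random variable $Y\in\Sigma$.

Put $Y_q=\mathbb E[Y\mid\mathcal F_q]$ and $\rho=\mathbb EY^2$, and define
$$Q(\Sigma)=\sup\Big\{w(\rho)\,\mathbb E[YG_\rho]\ :\ \mathbb EY_q^2\ge q\ \text{ for all } q\le\rho\Big\}.\tag{4.1}$$

**Theorem 3.** *If $\mathbb A=\Sigma^d/\sqrt d$ and $d\ll N(r+1)\ll d^2$, then $V(N,r)/\sqrt d\to Q(\Sigma)$. Moreover, $\limsup V^{\rm lin}(M)/\sqrt d\le Q(\Sigma)$ for every $M=o(d^2)$.*

With $\Sigma=[-1,1]$ and the squared exponential kernel, this is the Bayes-optimal value on a box with lengthscale of order $\sqrt d$. For $r\ge1$ it is attained with evaluations inside the box.

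### 4.2 The Hypercube

Let $\Sigma=\{-1,1\}$, $w=1$, $\xi'(0)=0$ and $\xi''\not\equiv0$. Let $\mathscr L$ be the set of right-continuous functions $\gamma\ge0$ on $[0,1)$ for which $\gamma\xi''$ is integrable and has bounded variation on compact subintervals. In the representation of Auffinger and Chen [1] (see also [5, 8]), the zero-temperature Parisi functional is
$$\mathsf P(\gamma)=\sup_{|u|\le1}\mathbb E\Big[\Big|G_1+\int_0^1\gamma\xi''u_q\,dq\Big|-\frac12\int_0^1\gamma\xi''\,(u_q^2+q)\,dq\Big],\tag{4.2}$$
where $u$ ranges over adapted, possibly randomized, processes. The extended Parisi value is $\mathsf{ALG}=\inf_{\gamma\in\mathscr L}\mathsf P(\gamma)$.

**Corollary 2.** *In this setting $Q(\{-1,1\})=\mathsf{ALG}$. Hence no algorithm making $o(d^2)$ adaptive linear measurements has expected value above $(\mathsf{ALG}+o(1))\sqrt d$, and $O_\varepsilon(1)$ noisy gradients attain $(\mathsf{ALG}-\varepsilon)\sqrt d$.*

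### 4.3 Codes

The range $o(d^2)$ in Proposition 2 cannot be extended to $O(d^2)$. Take $\xi(t)=t^2$ and $w=1$. Let $\mathbb A$ consist of $e^{cd}$ unit vectors whose inner products are at most a small $\eta$ in absolute value.

If a cap at level $q\ge2\eta$ contains $n$ of these vectors, the squared norm of their sum lies between $n^2q$ and $n+n^2\eta$. So $n\le1/\eta$, and the rounds at such levels contribute $O(1)$. The earlier rounds have total variance at most $4\eta$. Therefore
$$\mathcal C_L\le\sqrt{8\eta\log|\mathbb A|}+O(1).$$
On the other hand, $d^2$ measurements reveal $F$. Sudakov's inequality then gives $V^{\rm lin}(d^2)\ge c_0\sqrt{\log|\mathbb A|}$ for an absolute constant $c_0>0$.

## 5 Discussion

In the regime studied here, the count that motivated gradient-based Bayesian optimization is correct up to constants. Each derivative is worth one function value, and no other linear observation is worth more. Constant noise and a restriction to boundedly many batches cost only constant factors in the budget.

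The results have limits. They are asymptotic, and they do not give the exact value when $N(r+1)$ is of order exactly $d^k$. They do not cover Matérn kernels or feasible sets whose radius grows in units of the lengthscale. The optimal policies need not be computationally efficient, and we do not show that the knowledge gradient attains their value.

# Supplementary Material

## A Preliminaries

Constants $C$ depend on $\xi,w,k$ and any truncation degree, but not on $d$ or $\mathbb A$. Limits are taken as $d\to\infty$ with all other parameters fixed. "With high probability" means with probability tending to one. We may pass to subsequences freely, because each proof can start from a subsequence along which the claim would fail.

### A.1 Features

Write $F(x)=\langle W,\phi(x)\rangle$. Here $\phi(x)=(\sqrt{a_p}\,x^{\otimes p})_{p\ge0}$ lies in $\mathcal H=\bigoplus_p(\mathbb R^d)^{\otimes p}$, and $W$ has independent standard normal coordinates. Expand
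$$\phi(c+y)=\sum_{j\ge0}\phi_j(c)[y^{\otimes j}],$$
where $\phi_j(c):(\mathbb R^d)^{\otimes j}\to\mathcal H$ is linear and invariant under permuting the factors. For $|c|\le3$,
$$\|\phi_j(c)\|_{\rm op}^2\le\sum_{p\ge j}a_p36^p,$$
which decays faster than exponentially in $j$. Put
$$\chi(c,y)=\sum_{j=1}^k\phi_j(c)[y^{\otimes j}],\qquad R(c,y)=\sum_{j>k}\phi_j(c)[y^{\otimes j}],\qquad T_c(x)=\phi(c)+\chi(c,x-c).$$

Let $J(c)$ be the span of the ranges of $\phi_0(c),\dots,\phi_k(c)$. For the path of a Taylor method put $J_l=J(c_0)+\dots+J(c_l)$ and $J_{-1}=\{0\}$. If $y\perp c_i$, then $\langle R(c_l,y),\phi(c_i+u)\rangle=O(|u|^{k+1})$ as $u\to0$. Consequently
$$T_{c_l}(x)\text{ is the orthogonal projection of }\phi(x)\text{ onto }J_l\quad\text{for }x\in\mathbb B_l.\tag{A.1}$$
Since $\mathbb B_l\subset\mathbb B_{l-1}$, the field $p_l-p_{l-1}$ on $\mathbb B_l$ is *fresh*: given the past, it has the centered Gaussian law that it would have for a fixed path.

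We use two standard estimates.

**(G1)** Let $\psi$ be a $C$-Lipschitz Hilbert-valued map on a bounded subset of $\mathbb R^{2d}$, with $|\psi|\le\eta\le1/2$. Dudley's inequality gives
$$\mathbb E\sup|\langle W,\psi\rangle|\le C'\eta\sqrt{d\log(1/\eta)}.$$
By the same inequality and Gaussian concentration, $F$, $f$ and their directional derivatives of any fixed order are uniformly $O(\sqrt d)$ on bounded sets, both in $L^2$ and with high probability. Choose $\Lambda$ so that, on the ball of radius 2, $\sup|F|$ and the Lipschitz constant of $f$ exceed $\Lambda\sqrt d$ by $o(1)$ in expectation.

**(G2)** If the $\zeta_t$ are conditionally standard normal and the $b_t$ are predictable, the exponential martingale gives
$$\mathbb P\Big(\Big|\sum_t b_t\zeta_t\Big|\ge u,\ \sum_tb_t^2\le\eta^2\Big)\le2e^{-u^2/2\eta^2}.$$

**Lemma 1.** *For Taylor methods, and for the cap game, the payoff of any randomized strategy exceeds the optimal expected payoff by $u$ with probability at most $e^{-u^2/(CL)}$.*

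*Proof.* Each round adds a fresh Gaussian field of bounded variance to a running reward function. The optimal value-to-go is Lipschitz in that function for the supremum norm. Along any strategy, its increment is therefore at most a conditionally centered $C$-Lipschitz function of a standard Gaussian vector. Such increments are conditionally subgaussian, and there are at most $L+1$ of them. ∎

### A.2 Hints

A *hint* is a function of the underlying Gaussian data that takes $e^{o(d)}$ values. Hints appear only in the analysis. A bounded number of hints together form a hint.

**Lemma 2 (sketches).** *Let $|Z|\le2$. Let $\gamma_i\in\mathbb R^d$ and $\gamma_i'\in\mathbb R$ be standard Gaussians, independent of each other and of the data. Given the data,*
$$\hat Z=\frac{\sqrt{2\pi}}n\sum_{i=1}^n\operatorname{sign}\big(\langle\gamma_i,Z\rangle+\sqrt{4-|Z|^2}\,\gamma_i'\big)\gamma_i$$
*has mean $Z$ and covariance at most $(2\pi/n)I$.*

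*Proof.* For a unit vector $u$, $\mathbb E[\operatorname{sign}\langle\gamma,u\rangle\,\gamma]=\sqrt{2/\pi}\,u$. Each signed vector in the sum has second moment matrix $I$. ∎

Once an error involving sketches has been bounded in expectation, we can fix values of the $\gamma_i,\gamma_i'$ for which the bound holds. If $n=o(d)$, the sketches are then hints.

Call $Z$, with $|Z|\le2$, *unpredictable* given a $\sigma$-field $\mathcal G$ if $\mathbb E|\langle Z,v\rangle|\to0$ for every hint $S$ and every $\sigma(\mathcal G,S)$-measurable $v$ with $|v|\le1$. In that case
$$\mathbb E[Z^{\otimes j}\mid\mathcal G,S]\to0\quad\text{in }L^2\qquad(j\ge1).\tag{A.2}$$
To see this, take $v$ to be a top eigenvector of the conditional second moment matrix. The top eigenvalue $\lambda$ then tends to zero in $L^1$. For a conditionally independent copy $Z'$, the squared norm in (A.2) equals
$$\mathbb E[\langle Z,Z'\rangle^j\mid\mathcal G,S]\le4^{j-1}\sqrt{4\lambda}.$$

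**Lemma 3.** *Let $|X|\le1$. For any $\mathcal G$ there is, along a subsequence, a hint $S$ such that $X-\mathbb E[X\mid\mathcal G,S]$ is unpredictable given $\sigma(\mathcal G,S)$.*

*Proof.* Let $a_d(\eta)$ be the supremum of $\mathbb E|\mathbb E[X\mid\mathcal G,S]|^2$ over variables $S$ with at most $e^{\eta d}$ values. Pass to a subsequence on which $a_d(1/n)$ converges for every $n$. These limits decrease to some $a$. Letting $\eta\to0$ slowly gives a hint $S$ that attains $a$ in the limit, and no hint does better.

Put $Z=X-\mathbb E[X\mid\mathcal G,S]$. By Pythagoras, $\mathbb E[Z\mid\mathcal G,S,S'']\to0$ in $L^2$ for every hint $S''$. Given a hint $S'$ and a $\sigma(\mathcal G,S,S')$-measurable $v$, apply this with $S''=(S',\operatorname{sign}\langle Z,v\rangle)$. ∎

### A.3 A reduction for the upper bounds

In Propositions 2 and 4 we may assume that $\xi$ is a polynomial and the policy is deterministic.

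By (G1), dropping the degrees above $p_0$ changes $\mathbb Ef(X)$ by at most $\eta(p_0)\sqrt d$, where $\eta(p_0)\to0$. Condition on the dropped coordinates of $W$ and on the policy's randomness, and fix them at values for which the conditional objective is at least its mean. Each measurement then reveals a linear functional of the remaining finite-dimensional $W$.

Truncation cannot increase $\mathcal T_{k,L,\delta}$ or $\mathcal C_L$. Their values-to-go are convex in the running reward, and restoring the dropped degrees adds independent centered fields.

Finally, we orthonormalize the measurements. The policy then chooses predictable orthonormal vectors $e_1,e_2,\dots$ and sees $\zeta_t=\langle W,e_t\rangle$. These answers are independent standard normals.

## B Proof of Proposition 1

**Learning a Taylor polynomial.** Let $\Phi_c=(\phi_0(c),\dots,\phi_k(c))$, acting on symmetric tensors, and fix a small $\nu>0$. We claim that $O(d^k/(r+1))$ evaluations suffice to observe
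$$(\Phi_c+E)^*W+\nu Z,\qquad\|E\|_{\rm op}\le\nu^2,\tag{B.1}$$
where $E$ is known and $Z$ is an independent standard Gaussian vector.

Up to constants, the coordinates of $\Phi_c^*W$ are the derivatives $\partial^\alpha F(c)$ with $|\alpha|\le k$. Since $w$ is known, evaluations of $f$ give evaluations of $F$ with bounded noise covariance. Approximate each $\partial^\alpha F(c)$ by a forward difference with step $s$ along the coordinate axes.

If $r=0$, this uses $O(d^k)$ values. If $r\ge1$, take differences of first derivatives instead. This needs gradients at $O(d^{k-1})$ points, and each gradient costs $\lceil d/r\rceil$ evaluations.

To bound the bias, take a unit vector $e\in\mathcal H$ and expand $\langle e,\phi(c+y)\rangle=\sum_\beta h_\beta y^\beta$. The error for $\alpha$ involves only those $\beta$ with $\operatorname{supp}\beta=\operatorname{supp}\alpha$ and $|\beta|>|\alpha|$. Their coefficients are at most $sC^{|\beta|}$.

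In degree $j$, each $\alpha$ meets at most $j^k$ such $\beta$, and each $\beta$ meets boundedly many $\alpha$. The multinomial coefficients of these $\beta$ are at most $k^j$, so
$$\sum_{|\beta|=j,\ |\operatorname{supp}\beta|\le k}h_\beta^2\le k^j\|\phi_j(c)\|_{\rm op}^2 .$$
Summing over $j$ gives $\|E\|_{\rm op}\le Cs$. Moving the base point by at most $2\delta$ adds $C\delta$. We take $s$ and $\delta$ small enough for (B.1) and move the base point into $\mathbb K$.

Use separate evaluations for separate difference stencils, and repeat each a constant number of times. The noise covariance is then at most $\nu^2I$, and the policy adds its own noise to make it exactly $\nu^2I$. This proves the claim.

All evaluation points are within $ks$ of $\mathbb K$. If $k=1$ and $r\ge1$, only the base point is used. If $\sigma=0$ and $\mathbb K$ has nonempty interior, take an interior base point and $s$ as small as needed.

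**Following the optimal method.** Suppose the policy observes (B.1) at $c_0,\dots,c_l$. Enlarge $\mathcal H$ by the noise coordinates, and let $P_l$ be the projection onto the observed subspace.

For $|x|\le2$, the vector $T_{c_l}(x)$ is within $C\nu$ of this subspace. A unit vector of the subspace has coefficient norm at most $1/\nu$. Its inner product with a unit vector of $\mathcal H$ orthogonal to $J_l$ is therefore at most $\sqrt L\,\nu$. By (A.1),
$$|P_l\phi(x)-T_{c_l}(x)|\le C\sqrt L\,\nu\qquad(x\in\mathbb B_l,\ |x|\le2).\tag{B.2}$$

Let $\Psi_L(c_{0:L},p)=w_{c_L}p(c_L)-\Lambda\sqrt d\operatorname{dist}(c_L,\mathbb A)$. With $T_{c_{-1}}=0$ and an independent copy $W^*$ of $W$, define
$$\Psi_l(c_{0:l},p)=\mathbb E\max_{c_{l+1}}\Psi_{l+1}\big(c_{0:l+1},\ p+\langle W^*,T_{c_l}-T_{c_{l-1}}\rangle\big).$$
The maximum is over admissible moves. It is attained measurably, by compactness and upper semicontinuity. Freshness gives $\Psi_0(0,0)=\mathcal T_{k,L,\delta}$. Also, $\Psi_l$ is $C$-Lipschitz in $p$ for the supremum norm on $\{x\in\mathbb B_l:|x|\le2\}$.

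Let $\mu_l$ be the posterior mean of $F$ given the statistics (B.1) at $c_0,\dots,c_l$, with $\mu_{-1}=0$. The policy chooses $c_{l+1}$ to maximize $\Psi_{l+1}(c_{0:l+1},\mu_l)$. Given the past, $\mu_l-\mu_{l-1}$ has the law of $\langle W^*,(P_l-P_{l-1})\phi\rangle$. By (B.2) and (G1),
$$\mathbb E\Psi_{l+1}(c_{0:l+1},\mu_l)\ge\mathbb E\Psi_l(c_{0:l},\mu_{l-1})-C_L\nu\sqrt{d\log(1/\nu)}.$$
Sum over $l$, and recommend a point of $\mathbb A$ nearest to $c_L$. We have $\mathbb E[w_{c_L}\mu_{L-1}(c_L)]=\mathbb Ef(c_L)$, and the penalty pays for the rounding up to $o(1)$. Taking $\nu$ small completes the proof. ∎

## C Proof of Propositions 2 and 3

The next lemma enforces a covariance budget online. We write $\operatorname{tr}(\cdot)_+$ for the sum of the positive eigenvalues.

**Lemma 4.** *Let $B_0\succ0$. There is a rule that computes $\tilde v_t$ from $v_1,\dots,v_t\in\mathbb R^d$ such that, for every $n$, with $\Gamma=\sum_{t\le n}v_tv_t^\top$,*
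$$\sum_{t\le n}\tilde v_t\tilde v_t^\top\prec B_0,\qquad\sum_{t\le n}|v_t-\tilde v_t|^2\le\operatorname{tr}(\Gamma-B_0)_++1+2\sqrt{\operatorname{tr}\Gamma}.$$

*Proof.* Let $z_t$ minimize the strongly convex function
$$\frac12|v_t-z|^2+(d^{-2}+z^\top B_{t-1}z)^{1/2}.$$
Put $\tilde v_t=v_t-z_t$ and $B_t=B_{t-1}-\tilde v_t\tilde v_t^\top$. The first-order condition is
$$\tilde v_t=B_{t-1}z_t\,(d^{-2}+z_t^\top B_{t-1}z_t)^{-1/2}.$$
Hence $\langle\tilde v_t,z_t\rangle\ge0$. The Sherman–Morrison formula gives $B_t\succ0$ and $B_t^{-1}=B_{t-1}^{-1}+d^2z_tz_t^\top$.

It follows that $\sum|z_t|^2\le\sum(|v_t|^2-|\tilde v_t|^2)$. Let $\Pi$ project onto the eigenvectors of $B_n$ with eigenvalue below $1/d$. The part of the last sum in the range of $\Pi$ is
$$\operatorname{tr}\Pi(\Gamma-B_0+B_n)\le\operatorname{tr}(\Gamma-B_0)_++1.$$
On the complement, $\sum z_tz_t^\top\preceq d^{-2}B_n^{-1}$ gives $\sum|(I-\Pi)z_t|^2\le1$. By Cauchy–Schwarz, that part of the sum is at most $2\sqrt{\operatorname{tr}\Gamma}$. ∎

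### Proof of Proposition 2

Use the reduction of Section A.3. We may also assume $|\mathbb A|\le e^{O(d)}$. Rounding to a $\theta$-net of $\mathbb A$ costs $C\theta\sqrt d$ and does not increase $\mathcal C_L$, and $\theta$ can be sent to zero at the end.

Put $\varepsilon^2=(1+\xi''(1))/L$. Let $P_t$ project onto $e_1,\dots,e_t$, and define
$$\alpha_t(x)=\langle e_t,\phi(x)\rangle,\qquad v_t=\nabla\alpha_t(X),\qquad\Gamma_t=\sum_{s\le t}v_sv_s^\top=\phi_1(X)^*P_t\phi_1(X).$$
The unmeasured part of $F(X)$ is conditionally Gaussian with bounded variance, so
$$F(X)=\sum_t\zeta_t\alpha_t(X)+O_{\mathbb P}(1).$$
We will use the identity
$$\phi_1(x)^*\phi_1(x)=\xi'(|x|^2)I+\xi''(|x|^2)xx^\top.\tag{C.1}$$
In particular $\operatorname{tr}\Gamma_M\le Cd$. Thus changing the $v_t$ by a total squared norm $o(d)$ changes each $\Gamma_t$ by $o(d)$ in trace norm.

**Step 1: the measurements are nearly affine.** Take independent sketches $\hat X_1,\hat X_2,\dots$ of $X$, one for each tensor factor, with $\sqrt M\ll n\ll d$. Define an affine map $\hat\phi$ by replacing $x^{\otimes p}$ in $\phi$ with
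$$\hat X_1\otimes\dots\otimes\hat X_p+\sum_{i=1}^p\hat X_1\otimes\dots\otimes(x-\hat X_i)\otimes\dots\otimes\hat X_p .$$
Expand in the errors $\hat X_i-X$. Every term of $\hat\phi(X)-\phi(X)$ contains at least two of them. Every term of $D\hat\phi-\phi_1(X)$ contains at least one.

Write $\langle e_t,\hat\phi(x)\rangle=b_t+\langle\hat v_t,x\rangle$. Since $P_M$ has rank at most $M$, Lemma 2 gives
$$\mathbb E\sum_t\big(\alpha_t(X)-b_t-\langle\hat v_t,X\rangle\big)^2\le\frac{CM}{n^2}\to0,\qquad\mathbb E\sum_t|v_t-\hat v_t|^2\le\frac{CM}n=o(d).\tag{C.2}$$
Fix the sketches as hints. For each value of these hints, $b_t$ and $\hat v_t$ are predictable.

**Step 2: a strong signal requires a good guess.** Fix $\eta>0$. For $1\le l<L$, let $\tau_l$ be the first $t\le M$ with
$$\operatorname{tr}(\Gamma_t-\xi'(q_l)I)_+\ge\eta d,$$
or $\infty$ if there is none. Put $\tau_0=0$ and $\tau_L=\infty$. These times are nondecreasing hints.

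For $1\le l<L$, apply Lemma 3 to the $\sigma$-field generated by the sketches, by $\tau_l$ and by the first $\tau=\tau_l\wedge M$ answers. Call the enlarged $\sigma$-field $\mathcal G$, and put $m=\mathbb E[X\mid\mathcal G]$.

The vectors $\hat v_t$ with $t\le\tau$ are $\mathcal G$-measurable. By (C.2), $P_\tau\phi_1(X)$ is therefore within $o_{\mathbb P}(\sqrt d)$ of its conditional mean in Frobenius norm. By (A.2), that mean is within $o_{\mathbb P}(\sqrt d)$ of $P_\tau\phi_1(m)$. On $\{\tau_l<\infty\}$, identity (C.1) now gives
$$\eta\le\big(\xi'(|m|^2)-\xi'(q_l)\big)_++o_{\mathbb P}(1).$$
Hence $|m|^2\ge q_l+\eta/C$ with high probability on this event. Also $\langle X,m\rangle=|m|^2+o_{\mathbb P}(1)$. With $u_l=m/|m|$, we obtain with high probability
$$\langle X,u_l\rangle\ge\sqrt{q_l}\quad\text{for all }l\ge1\text{ with }\tau_l<\infty.\tag{C.3}$$
Each $u_l$ is a function of hints and the first $\tau_l$ answers. By a diagonal argument, all of this remains true along a subsequence for some $\eta=\eta_d\to0$.

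**Step 3: an exact budget.** The definition of the $\tau_l$, together with (C.1) for $l=L-1$, gives
$$\operatorname{tr}\big(\Gamma_{\tau_{l+1}\wedge M}-\xi'(q_{l+1})I\big)_+=o(d).$$
During the stage $\tau_l<t\le\tau_{l+1}\wedge M$, apply Lemma 4 to the $\hat v_t$, with initial matrix
$$(\xi'(q_l)+\varepsilon^2)I-\sum_{s\le\tau_l}\tilde v_s\tilde v_s^\top\succ0 .$$
We have $\xi'(q_l)+\varepsilon^2\ge\xi'(q_{l+1})$. Induction over the $L$ stages, using (C.2) and the trace norm remark after (C.1), then yields
$$\sum_t|\hat v_t-\tilde v_t|^2=o_{\mathbb P}(d).$$

Take one more sketch $\hat X$, with $n=o(d)$ large enough that this sum is $o_{\mathbb P}(n)$. Put $\tilde b_t=b_t+\langle\hat v_t-\tilde v_t,\hat X\rangle$. By Lemma 2 and (C.2), we can fix this sketch as a hint so that
$$\sum_t\big(\alpha_t(X)-\tilde b_t-\langle\tilde v_t,X\rangle\big)^2=o_{\mathbb P}(1).$$
Both $\sum\alpha_t(X)^2$ and $\sum\langle\tilde v_t,X\rangle^2$ are bounded, so $\sum\tilde b_t^2\le C$ with high probability.

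Apply (G2) to $\sum\tilde b_t\zeta_t$, with a union bound over hint values. Apply it also to the residual, with a union bound over hint values and points of $\mathbb A$. We obtain
$$F(X)=\langle X,G\rangle+o_{\mathbb P}(\sqrt d),\qquad G=\sum_t\zeta_t\tilde v_t .\tag{C.4}$$

**Step 4: a strategy for the cap game.** Fix a value $s$ of all the hints. The player draws a private vector $g_{-1}\sim\mathcal N(0,\varepsilon^2I)$ and runs the policy on simulated answers.

In stage $l$ the player knows $Z=g_{-1}+g_0+\dots+g_l$. We maintain the following invariant: given the simulated answers before time $t$,
$$Z-\sum_{i<t}\zeta_i\tilde v_i\sim\mathcal N(0,B),\qquad B=(\xi'(q_l)+\varepsilon^2)I-\sum_{i<t}\tilde v_i\tilde v_i^\top .$$
The next answer is
$$\zeta_t=\Big\langle B^{-1}\tilde v_t,\ Z-\sum_{i<t}\zeta_i\tilde v_i\Big\rangle+\mathcal N\big(0,\,1-\tilde v_t^\top B^{-1}\tilde v_t\big),$$
where the added noise is independent. Its variance is positive by Lemma 4. The answer is conditionally standard normal and has covariance $\tilde v_t$ with $Z$, so the invariant persists.

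After answer $\tau_{l+1}$ the player names $u_{l+1}$ and adds $g_{l+1}$ to $Z$. At the end the player picks the policy's recommendation. If a move is illegal, the player stops at any legal point and finishes the simulation privately.

The simulated answers have the same law as the real ones. When they satisfy (C.3), all moves are legal and the payoff is $w_X\langle X,Z-g_{-1}\rangle$. Except with probability $e^{-cd}$, this is at least $w_X\langle X,G\rangle-C\varepsilon\sqrt d$. By Lemma 1, for each fixed $s$,
$$\mathbb P\big(\text{(C.3) holds and }w_X\langle X,G\rangle\ge\mathcal C_L+C'\varepsilon\sqrt d\big)\le e^{-c'd}.$$
A union bound over $s$, together with (C.3) and (C.4), gives $f(X)\le\mathcal C_L+(C'\varepsilon+o(1))\sqrt d$ with high probability. The $L^2$ bound in (G1) turns this into a bound in expectation. The constant $C'$ depends only on $\max_{[0,1]}w$, so the truncation degree can be sent to infinity. ∎

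### Proof of Proposition 3

Fix $\varepsilon>0$ and a deterministic strategy whose expected payoff is at least $\mathcal C_L-1$. Drive it by a Brownian motion $B$, through $g_0+\dots+g_l=B(\xi'(q_l))$. Let $j$ be the number of rounds played and $X$ the final choice. By Lemma 1 and Markov's inequality, the payoff is at least $\mathcal C_L-\varepsilon\sqrt d$ with high probability.

**A path.** Use Lemma 3 to build increasing $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_L$, with $\mathcal G_l$ generated by $g_0,\dots,g_{l-1}$ and hints. Choose them so that $X-m_l$ is unpredictable given $\mathcal G_l$, where $m_l=\mathbb E[X\mid\mathcal G_l]$. Put $m_0=0$ and $m_{L+1}=X$.

Then $m_l\in\mathbb K$ for all $l$, and $m_l=X$ for $l>j$. For $1\le l\le j$ we have $|m_l|\ge\langle m_l,u_l\rangle\ge\sqrt{q_l}$.

Define $c_l-c_{l-1}$ to be the component of $m_l-m_{l-1}$ orthogonal to $c_0,\dots,c_{l-1}$. If $l\le j$, lengthen this step as needed to make $|c_l|^2\ge q_l$, using any orthogonal direction if the step is zero. Unpredictability gives $|c_l-m_l|=o_{\mathbb P}(1)$ by induction.

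Now freeze the hints at a fixed value. Then $c_l$ becomes a function of $g_0,\dots,g_{(l-1)\wedge j}$. For some value of the hints, the following three statements hold together with probability at least $e^{-o(d)}$:

- the path is admissible;
- $|c_{L+1}-X|\le\varepsilon$;
- the payoff is at least $\mathcal C_L-\varepsilon\sqrt d$.

**A Taylor method that follows it.** Put $t_l=\xi'(|c_l|^2)$. On $\{c_0,\dots,c_l\}^\perp$, the vector $\nabla F(c_l)-\nabla F(c_{l-1})$ is fresh, with covariance $(t_l-t_{l-1})I$. The method supplies the remaining components and Brownian bridges from private randomness. In this way it builds a Brownian motion $B$ such that $B(t_l)$ agrees with $\nabla F(c_l)$ on $\{c_0,\dots,c_l\}^\perp$.

Since $t_l\ge\xi'(q_{l\wedge j})$, the method can compute $c_{l+1}$ at step $l$. If a step is inadmissible, it stays put and completes $B$ privately. On an admissible path, summation by parts gives
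$$\begin{aligned}p_L(c_{L+1})={}&\langle B(\xi'(q_j)),c_{L+1}\rangle+\langle B(t_L)-B(\xi'(q_j)),c_{L+1}\rangle\\&-\sum_{l=1}^L\langle B(t_l)-B(t_{l-1}),c_l\rangle+F(0)+\sum_{l=1}^L\big(F(c_l)-p_{l-1}(c_l)\big).\end{aligned}$$
Every term after the first is conditionally centered Gaussian with bounded variance. For the second term, this holds because the whole path is determined at the stopping time $\xi'(q_j)$.

Except with probability $e^{-cd}$, these terms total at most $\varepsilon\sqrt d$ in absolute value, and $|B(\xi'(q_j))|\le C\sqrt d$. The score is therefore at least $\mathcal C_L-C\varepsilon\sqrt d$ with probability at least $e^{-o(d)}$. Lemma 1 gives
$$\mathcal T_{1,L+1,\delta}\ge\mathcal C_L-(C\varepsilon+o(1))\sqrt d.$$
Let $\varepsilon\to0$. ∎

## D Proof of Proposition 4

We first show that $o(d^j)$ measurements cannot see the $j$-th tensor power of an unpredictable vector.

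**Lemma 5.** *Let $Z$ be unpredictable given $\mathcal G$. Let $\Phi:(\mathbb R^d)^{\otimes j}\to\mathcal H$ be linear, symmetric and $\mathcal G$-measurable. Assume the deterministic bounds $\|\Phi\|_{\rm op}\le C$ and $\|\Phi\|_F^2=o(d^j)$. Then $\mathbb E|\Phi[Z^{\otimes j}]|^2\to0$.*

*Proof.* For a tensor $T$ of order $i\le j$, put $\Phi_i[T]=d^{-(j-i)/2}\Phi[T\otimes\cdot\,]$. Then $\|\Phi_i[T]\|_F\le C|T|$. We show by induction that
$$\lambda_i=\mathbb E\|\Phi_i[Z^{\otimes i}]\|_F^2\to0.$$
The case $i=0$ is the hypothesis. For independent sketches of $Z$, Lemma 2 gives
$$\mathbb E\big\|\Phi_i[\hat Z_1\otimes\dots\otimes\hat Z_i-Z^{\otimes i}]\big\|_F^2\le\sum_{a=1}^i\binom ia\Big(\frac{2\pi d}n\Big)^a\lambda_{i-a}.$$
By the induction hypothesis, this tends to zero for some $n=o(d)$. Fix the sketches as a hint $S$. Then $\Phi_i[Z^{\otimes i}]$ is within $o(1)$ in $L^2$ of a $\sigma(\mathcal G,S)$-measurable variable, and hence of its own conditional mean. That mean tends to zero by (A.2). ∎

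Let $Q$ be a $\mathcal G$-measurable projection of rank $o(d^{k+1})$, and let $c$ be $\mathcal G$-measurable with $|c|\le2$. Applying the lemma to $Q\phi_j(c)$ for the finitely many $j>k$ gives
$$|QR(c,Z)|\to0\quad\text{in }L^2.\tag{D.1}$$

Next, let $S$ be a hint. Suppose that each of its values specifies a deterministic adaptive measurement procedure. We call the $\sigma$-field generated by $S$ and the answers of procedure $S$ a *transcript*.

**Lemma 6.** *Let $\mathcal G$ be a transcript, and let $P$ project onto its measured subspace. Let $U$ be $\mathcal G$-measurable with at most $e^{\kappa d}$ values. There is a standard Gaussian $W'$, independent of $U$, such that $PW'$ is $\mathcal G$-measurable and*
$$\mathbb E|W-W'|^2\le2\kappa d+o(d),\qquad\mathbb E|(I-P)(W-W')|^2=o(d).$$

*Proof.* Extend each procedure to a full predictable orthonormal basis $(e_t)$, with answers $\zeta_t$. Let $n$ be the number of original measurements. For each fixed procedure, the answers are independent standard normals.

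Let $\zeta_t'$ be the increasing transform of $\zeta_t$ that is standard normal given $(S,U,\zeta_{<t})$. Let $K_t$ be the relative entropy of the conditional law of $\zeta_t$ with respect to $\mathcal N(0,1)$. Talagrand's inequality [20] states that the squared Wasserstein distance to $\mathcal N(0,1)$ is at most twice the relative entropy. The conditional mean of $(\zeta_t-\zeta'_t)^2$ is therefore at most $2K_t$.

By the chain rule, $\sum_t\mathbb EK_t$ is at most the entropy of $(S,U)$, which is at most $\kappa d+o(d)$. On $\{t>n\}$ the variable $U$ is determined by $(S,\zeta_{<t})$ and can be dropped from the conditioning. So $\mathbb E\sum_{t>n}K_t$ is at most the entropy of $S$, which is $o(d)$.

Put $W'=\sum_t\zeta_t'e_t$. For each fixed $v$, the coefficients $\langle v,e_t\rangle$ are predictable and their squares sum to $|v|^2$. Hence
$$\mathbb E[e^{\langle v,W'\rangle}\mid S,U]=e^{|v|^2/2},$$
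so $W'$ is standard Gaussian and independent of $U$. Finally, $PW'=\sum_{t\le n}\zeta'_te_t$ is $\mathcal G$-measurable. ∎

We now prove the proposition, using the reduction of Section A.3. Fix a small $\eta>0$. We choose $L$ in terms of $\eta$ in Step 2, and then choose a small $\theta<\delta/(2L)$.

**Step 1: a tree and a martingale.** The roots of the tree are the numbers $\bar w$ in a finite $\theta$-net of $w([0,1])$. A node at depth $l$ consists of a root and an admissible path $c_0,\dots,c_l$. Its children form a $\theta$-net of the admissible choices of $c_{l+1}$. With $\kappa=L\log(C/\theta)+2$, the tree has at most $e^{(\kappa-1)d}$ nodes for large $d$.

Let $U_0$ be the root nearest to $w_X$. Put $\mathcal G_0=\sigma(U_0)$, $m_0=0$ and $\tau_0=0$. Suppose that $\mathcal G_l,m_l,\tau_l$ and the node $U_l$ have been defined. Let $P_{l,t}$ project onto the span of $J_l$ and the policy's first $t$ measurement vectors. Continue as follows.

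- Let $\tau_{l+1}$ be the largest $t\in[\tau_l,M]$ with
$$|P_{l,t}R(c_l,X-m_l)|\le\eta,\tag{D.2}$$
or $\tau_l$ if there is none. This time is a hint.
- Add to $\mathcal G_l$ this time, the Taylor polynomial at $c_l$, and the policy's first $\tau_{l+1}$ answers. Then add the hint given by Lemma 3. The result $\mathcal G_{l+1}$ is a transcript with projection $P_{l,\tau_{l+1}}$.
- Put $m_{l+1}=\mathbb E[X\mid\mathcal G_{l+1}]$ and $y_l=m_{l+1}-m_l$. Let $U_{l+1}$ be the child of $U_l$ whose endpoint $c_{l+1}$ is nearest to $c_l+y_l$.

For $l\ge1$, the vector $X-m_l$ is unpredictable given $\mathcal G_l$. By Jensen's inequality, $\mathbb E|\langle y_l,v\rangle|\to0$ for every bounded $\mathcal G_l$-measurable $v$. This has three consequences:
$$\sum_{l<L}|y_l|^2\le1+o_{\mathbb P}(1),\tag{D.3}$$
$$\mathbb E[\chi(c_l,y_l)\mid\mathcal G_l]\to0\ \text{ in }L^2\qquad(l\ge1),\tag{D.4}$$
$$|c_{l+1}-c_l-y_l|\le\theta+o_{\mathbb P}(1).\tag{D.5}$$
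For (D.3), take $v=m_l$. For (D.4), repeat the proof of (A.2).

We prove (D.5) by induction. The projection of $c_l+y_l$ onto $\mathbb B_l$ moves it by $o_{\mathbb P}(1)$. The projected point is within $l\theta+o_{\mathbb P}(1)$ of $m_{l+1}\in\mathbb K$. It is therefore admissible with high probability, and so lies within $\theta$ of a child.

**Step 2: boundedly many stages suffice.** All the projections have rank at most $M+O(Ld^k)=o(d^{k+1})$. Inequality (D.2) holds at $t=\tau_l$ with high probability. This follows from (D.1) for $l\ge1$ and from (A.1) for $l=0$.

Suppose that $\tau_{l+1}<M$. The next measurement vector is predictable, so $Q=P_{l,\tau_{l+1}+1}$ is $\mathcal G_{l+1}$-measurable. By the definition of $\tau_{l+1}$ and by (D.1),
$$|QR(c_l,X-m_l)|>\eta,\qquad|QR(c_l,X-m_{l+1})|=o_{\mathbb P}(1).$$
Since $R$ is $C$-Lipschitz, $|y_l|\ge\eta/C-o_{\mathbb P}(1)$. Choose $L>C^2/\eta^2$. Then (D.3) forces $\tau_L=M$ with high probability, and on that event $m_L=X$.

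**Step 3: the Taylor remainders are negligible.** Write $X-m_l=y_l+(X-m_{l+1})$. Expanding $R$ and using (A.2) gives
$$\mathbb E[R(c_l,X-m_l)\mid\mathcal G_{l+1}]=R(c_l,y_l)+o_{\mathbb P}(1).$$
By (D.2) and Jensen's inequality,
$$|P_{l,\tau_{l+1}}R(c_l,y_l)|\le\eta+o_{\mathbb P}(1).$$

Round $(c_l,y_l)$ to a fixed $\eta$-net of size $(C/\eta)^{2d}$. By (G1), this changes $\langle W,R(c_l,y_l)\rangle$ by at most $C\eta\sqrt d$ with high probability. Bound the measured part of the rounded term by (G2), with a union bound over the net and the hint values. For each hint value, the unmeasured part is conditionally Gaussian with bounded variance. Its maximum over hint values is thus $o_{\mathbb P}(\sqrt d)$.

With $\eta'=\eta\sqrt{\log(1/\eta)}$, we get $|\langle W,R(c_l,y_l)\rangle|\le C\eta'\sqrt d$ with high probability. Because $k\ge2$, (G1) also gives the bound $C|y_l|^3\sqrt d$. Now $\min(\eta',|y|^3)\le(\eta')^{1/3}|y|^2$. By (D.3), the remainders therefore total at most $C(\eta')^{1/3}\sqrt d$, where $C$ does not depend on $L$.

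Put $\chi_l=\chi(c_l,c_{l+1}-c_l)$. Telescoping $F$ along the path, and using (D.5) and the $L^2$ bounds in (G1), we obtain
$$\mathbb Ef(X)\le\sum_{l<L}\mathbb E\big[\bar w\langle W,\chi_l\rangle\big]+\big(C(\eta')^{1/3}+CL\theta+o(1)\big)\sqrt d.\tag{D.6}$$

**Step 4: values that a Taylor method can guarantee.** We assign a number $v(u)$ to each node $u$. For a leaf, put
$$v(u)=-\Lambda\sqrt d\,\big(\operatorname{dist}(c_L,\mathbb A)+|w_{c_L}-\bar w|\big).$$
For a node $u$ at depth $l<L$, let $\Pi_u$ project onto $J_{l-1}$. For $z\in J_{l-1}$, put
$$\Psi_u(z)=\mathbb E\max_{u'\text{ child of }u}\Big[\bar w\big\langle z+(I-\Pi_u)W^*,\ \chi(c_l,c_{l+1}-c_l)\big\rangle+v(u')\Big].$$
Let $v(u)$ be an $e^{-\kappa d}$-quantile of $\Psi_u(\Pi_uW)$, meaning that
$$\mathbb P\big(\Psi_u(\Pi_uW)<v(u)\big)\le e^{-\kappa d}\le\mathbb P\big(\Psi_u(\Pi_uW)\le v(u)\big).$$
Gaussian concentration and backward induction show that $v(u)=O(\sqrt d)$ uniformly in $u$. By a union bound, with probability at least $1-e^{-d}$ we have $\Psi_u(\Pi_uW)\ge v(u)$ at every internal node.

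Consider the Taylor method that starts from a fixed root and always moves to the child maximizing $\bar w\langle W,\chi_l\rangle+v(u')$. On arriving at a node $u$ it has observed exactly $\Pi_uW$. The conditional mean of this maximum is therefore $\Psi_u(\Pi_uW)$.

By (A.1), the Taylor remainders along this method's path have mean zero. The last term of the leaf value pays for replacing $\bar w$ by $w_{c_L}$. Telescoping gives
$$\mathcal T_{k,L,\delta}\ge\max_{\text{roots }u}v(u)-o(\sqrt d).\tag{D.7}$$

**Step 5: the policy cannot beat these values.** Return to the nodes $U_l$ of Step 1. Apply Lemma 6 to $\mathcal G_l$ and $U_l$, obtaining $W'$, and write $\Pi=\Pi_{U_l}$. The space $J_{l-1}$ has been measured in $\mathcal G_l$, so $\Pi W'$ is $\mathcal G_l$-measurable.

For each node $u$, the closed convex set $\{\Psi_u\le v(u)\}$ has Gaussian measure at least $e^{-\kappa d}$. Let $\Pi W'+D$ be the point of this set, for $u=U_l$, that is nearest to $\Pi W'$. Then $D$ is $\mathcal G_l$-measurable. Since $W'$ is independent of $U_l$, Gaussian concentration gives $\mathbb E|D|^2\le C\kappa d$.

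Given $(U_l,\Pi W')$, the vector $(I-\Pi)W'$ is standard Gaussian on the complement of $J_{l-1}$. Evaluating the maximum in $\Psi_{U_l}$ at the child $U_{l+1}$ gives
$$\mathbb Ev(U_l)\ge\mathbb E\Psi_{U_l}(\Pi W'+D)\ge\mathbb E\big[\bar w\langle W'+D,\chi_l\rangle+v(U_{l+1})\big].$$

By Lemma 6, we can write $W'+D=W+D_1+D_2$. Here $D_1$ is $\mathcal G_l$-measurable with $\mathbb E|D_1|^2\le C\kappa d$, and $\mathbb E|D_2|^2=o(d)$. For $l=0$ we have $D_1=0$. For $l\ge1$, (D.4) and (D.5) show that $\mathbb E[\chi_l\mid\mathcal G_l]$ has $L^2$ norm at most $C\theta+o(1)$. Therefore
$$\mathbb Ev(U_l)\ge\mathbb E\big[\bar w\langle W,\chi_l\rangle+v(U_{l+1})\big]-(C\theta\sqrt\kappa+o(1))\sqrt d .$$

Step 2 and (D.5) give $\mathbb Ev(U_L)\ge-(CL\theta+o(1))\sqrt d$. Summing over $l$ and combining with (D.6) and (D.7) yields
$$\mathbb Ef(X)\le\mathcal T_{k,L,\delta}+\big(C(\eta')^{1/3}+CL\theta\sqrt\kappa+o(1)\big)\sqrt d .$$
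Choose $\eta$ small, which fixes $L$ independently of $\delta$, $M$ and $\mathbb A$. Then choose $\theta$ small, noting that $\theta\sqrt\kappa\to0$ as $\theta\to0$. ∎

## E Proofs of the Theorems and Corollaries

**Theorems 1 and 2.** Theorem 1 follows from Propositions 1, 2 and 3 when $k=1$, and from Propositions 1 and 4 when $k\ge2$. In both cases $L$ is chosen first and $\delta$ second. In Theorem 2, the upper bound is Proposition 2. The lower bound follows from Propositions 3 and 1. ∎

**Corollary 1.** Part (a) follows from Theorem 1 and $V(N,r)\le V^{\rm lin}(N(r+1))$.

For (c), Bessel's inequality gives
$$\mathbb Ef(X)=\mathbb E\Big[w_X\sum_{t\le M}\zeta_t\langle e_t,\phi(X)\rangle\Big]\le C\sqrt M .$$

For (b), pass to a subsequence on which $M/d^k$ converges in $[0,\infty]$ for every $k$. Take the least $k\ge0$ with $M=o(d^{k+1})$. If $k=0$, use the last display and $V\ge0$. Otherwise $N(r+1)/d^k\to\infty$, and Theorem 1 applies. ∎

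**Theorem 3.** Let $Q_\eta$ be the value of (4.1) with the constraint relaxed to $\mathbb EY_q^2\ge q-\eta$. We show that
$$Q_{2/L}-CL^{-1/2}\le\liminf_d\frac{\mathcal C_L}{\sqrt d}\le\limsup_d\frac{\mathcal C_L}{\sqrt d}\le Q(\Sigma)+\frac CL.\tag{E.1}$$
Since $Q_{2/L}\ge Q(\Sigma)$, the theorem then follows from Theorem 2 and Proposition 2.

*Upper bound.* Split $\mathbb A$ into the shells $q_j\le|x|^2<q_{j+1}$, for $0\le j\le L$. A strategy on $\mathbb A$ can be followed in the game on a nonempty shell until it becomes illegal there. The two payoffs agree whenever the final choice lies in that shell. By Lemma 1, $\mathcal C_L$ is at most the largest shell value plus $O(1)$.

On shell $j$ at most $j$ rounds can be played. A player who would stop earlier can keep naming $X/|X|$ without changing the expected payoff. So we may assume that exactly $j$ rounds are played.

Drive the game by a Brownian motion $B$, and let $i$ be an independent uniform coordinate. Take
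$$Y=\sqrt d\,X_i,\qquad G_q=B_i(\xi'(q)),\qquad\mathcal F_q=\sigma\big(i,\ B(t):t\le\xi'(q)\big).$$
Then $\rho=\mathbb E|X|^2\in[q_j,q_{j+1})$. For $1\le l\le j$ and $q\ge q_{l-1}$, the vector $u_l$ is $\mathcal F_q$-measurable, so
$$\mathbb EY_q^2=\mathbb E\big|\mathbb E[X\mid\mathcal F_q]\big|^2\ge q_l.$$
For $q\ge q_j$ we have $Y_q=Y$. The control is therefore feasible in (4.1). The expected payoff equals $\sqrt d\,\big(w(\rho)\mathbb E[YG_\rho]+O(1/L)\big)$.

*Lower bound.* Take a control that is feasible for $Q_{2/L}$. The player adds a private vector $\mathcal N(0,\varepsilon^2I)$ to $g_0$, where $\varepsilon^2=4\xi''(1)/L$, and fills in Brownian bridges. After round $l$ the player knows a Brownian motion up to time
$$\xi'(q_l)+\varepsilon^2\ge\xi'(q_{l+4}\wedge1).$$
Its coordinates drive $d$ independent copies of the control. The values $Y_{q_0},Y_{q_1},\dots$ are sampled successively from their conditional laws. This reproduces their joint law with $G$, because future increments of $G$ are independent of the past.

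The player plays each round $l$ with $q_{l+3}\le\rho$, naming the normalized vector of the $d$ copies of $Y_{q_{l+3}}$. The player then finishes the control privately and picks $X=(Y^{(i)})_{i\le d}/\sqrt d$. If a move is illegal, any legal choice is made instead.

By the law of large numbers,
$$\langle X,u_l\rangle\to\big(\mathbb EY_{q_{l+3}}^2\big)^{1/2}\ge\sqrt{q_{l+1}}>\sqrt{q_l},$$
so all moves are legal with high probability. The sum of the vectors $g_l$ received differs from $(G_\rho^{(i)})_{i\le d}$ by $O(\sqrt{d/L})$ in $L^2$. This proves (E.1). ∎

**Corollary 2.** Here $\rho=1$. In (4.2), write $|z|=\max_{Y=\pm1}Yz$. For fixed $Y$, the optimal process is $u_q=Y_q$. Thus
$$\mathsf P(\gamma)=\sup_{\text{controls}}\Big\{\mathbb E[YG_1]+\frac12\int_0^1\gamma\xi''\,(\mathbb EY_q^2-q)\,dq\Big\}.$$
This gives $Q\le\mathsf{ALG}$, where $Q=Q(\{-1,1\})$.

For the converse, maximize $\mathbb E[YG_1]$ under the finitely many constraints
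$$\int_{q_l}^{q_{l+1}}(\mathbb EY_q^2-q)\,dq\ge0,\qquad1\le l<L.$$
Controls can be mixed using an $\mathcal F_0$-measurable coin, so the attainable vectors of objective and constraint values form a convex set. The control $Y\equiv1$ satisfies every constraint strictly.

By Lagrange duality, the optimum equals $\mathsf P(\gamma)$ for some $\gamma$ such that $\gamma\xi''$ is a nonnegative step function vanishing on $[0,q_1)$. This $\gamma$ lies in $\mathscr L$.

Since $\mathbb EY_q^2$ is nondecreasing in $q$, the constraints imply $\mathbb EY_q^2\ge q-2/L$ for all $q$. By (E.1),
$$\mathsf{ALG}\le Q_{2/L}\le Q+CL^{-1/2}.$$
Letting $L\to\infty$ gives $Q=\mathsf{ALG}$. The remaining claims follow from Theorems 3 and 1. ∎
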